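\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\up}[1]{\langle #1\rangle}
\setlist[itemize]{leftmargin=1.4em,itemsep=0.2em,topsep=0.4em}
\setlist[enumerate]{leftmargin=2em,itemsep=0.2em,topsep=0.4em}

\title{Constant Condorcet Guarantees for\\ Pairwise Nonmanipulable Tournament Rules}
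\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tournament rule draws a champion from the results of a round robin among $n$
teams. It is \emph{2-strongly nonmanipulable} (2-SNM) if no two teams can change
their joint chance of the title by fixing their match. No such rule always
selects an undefeated team. Altman and Kleinberg (2010) gave a 2-SNM rule that
does so with probability $2/n$ and conjectured that much better is attainable.
We prove their conjecture. For every $n\ge3$, we give an explicit, neutral,
monotone 2-SNM rule that selects an undefeated team with probability at least
$1/2$. This is the largest constant that can hold for all $n$, because it is
optimal for four teams. As $n$ grows, our guarantee tends to $5/9$, against an
upper bound of $2/3$. The construction resembles the groupwise alignment method of
Brodkey, Tamez, and Roth: each team averages an antisymmetric score over the
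overlapping groups that contain it, and the result of a match cancels exactly
from the joint score of its two teams. The main step shows that the scores of
all teams sum to at most $9/4$ in every tournament.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The organizer of a round robin must turn pairwise results into a champion. Two
requirements are natural. A team that wins every match, called a
\emph{Condorcet winner}, should take the title. And two teams that can share a
prize, such as two entrants with one sponsor, should gain nothing by agreeing on
the result of their match. These requirements conflict, even when the champion
may be drawn at random~\citep{ak2010}.

\citet{ak2010} keep the incentive requirement exact and ask how much probability
can still be promised to a Condorcet winner. Their rule promises $2/n$, only
twice what a uniform draw would give, and they conjecture that much better is
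attainable (see the account in \citealp[Section~1.2]{ssw2017}). Later work takes
the opposite course: it always selects a Condorcet winner and bounds the gain
from collusion. To our knowledge, $2/n$ has remained the best guarantee for
general $n$ when pairs must gain nothing.

We ask whether a constant guarantee is possible. The obvious way to make a pair
indifferent is to let each match move probability only from its loser to its
winner. That approach cannot pass $2/n$ (Proposition~\ref{prop:local}). A better
rule must let a match affect third parties. It must do so while the joint
probability of the two participants stays exactly fixed, and this must hold for
all $\binom n2$ overlapping pairs at once.

\subsection{Our model and contribution}
A rule maps the results of a round robin to a lottery over the teams. Let
$\alpha_n$ be the largest probability that a rule on $n$ teams can promise to
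every Condorcet winner when no pair can change its joint probability by fixing
its match.

\paragraph{The optimal uniform guarantee.}
We introduce the \emph{Groupwise Score} rule (GS). It treats teams
symmetrically, never rewards a team for losing, and cannot be manipulated by any
pair. Theorem~\ref{thm:main} shows that it selects a Condorcet winner with
probability at least
\[
\max\left\{\frac12,\ \frac59\Bigl(1-\frac1n\Bigr)\right\}.
\]
No rule does better than $1/2$ on four teams, so
$\min_{n\ge3}\alpha_n=1/2$.

\paragraph{Large tournaments.}
The sequence $\alpha_n$ converges, and its limit lies in $[5/9,2/3]$
(Proposition~\ref{prop:limit}). We do not determine this limit or the individual
values $\alpha_n$ for $n\ge5$.

\paragraph{A bound on total influence.}
Call a group of teams \emph{certified} if one of its members beats every
outsider. We show that the indicator of this property, as a Boolean function of
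the group, has total influence at most $9/4$ in every tournament
(Lemma~\ref{lem:influence}). This allows one scale factor, independent of the
results, to convert scores into probabilities.

\paragraph{Connections to prior work.}
A point of comparison is the method of \citet{btr2026} for learning from pairwise
preferences over overlapping groups. It serves each user an average over the
groups containing that user, and it rests on an antisymmetric comparison score
that cancels exactly. GS shares these two features, though not their
learning algorithm. When $a$ beats $b$, their score at a lottery $\pi$ is a
multiple $\widehat g$ of $\pi(b)e_a-\pi(a)e_b$, where $e_a,e_b$ are coordinate
vectors. The step $\pi(c)\mapsto\pi(c)(1+\eta\widehat g_c)$ therefore preserves
$\pi(a)+\pi(b)$ whoever wins, which is the incentive property we need. Adding
these steps over all matches at the uniform lottery, with the largest feasible
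$\eta$, gives the guarantee $2/n$. GS instead scores each \emph{group} against
its complement. The resulting average is a Banzhaf value, whose indifference to
pairwise collusion is classical. Section~\ref{sec:related} credits this and the
other ingredients.

\section{Preliminaries}
\label{sec:model}

\paragraph{Tournaments and rules.}
A \emph{tournament} $T$ on a finite nonempty set $V$ of teams specifies a winner
for each pair of distinct teams. Write $T-z$ for the tournament obtained by
deleting team $z$. A \emph{rule} $r$ assigns to each tournament on $V$ a
probability vector $(r_a(T))_{a\in V}$. It is \emph{neutral} if it commutes with
relabelings of the teams. It is \emph{monotone} if changing one loss of $a$ into
a win never decreases $r_a$.

\begin{definition}[Nonmanipulability and Condorcet guarantees]
A rule is \emph{$k$-SNM} if, for every set $J$ of at most $k$ teams,
$\sum_{a\in J}r_a(T)$ does not depend on the results of the matches inside $J$.
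It is \emph{$\alpha$-Condorcet consistent} if $r_w(T)\ge\alpha$ whenever $w$ is
a Condorcet winner of $T$. The largest $\alpha$ attained by a 2-SNM rule on $n$
teams is $\alpha_n$.
\end{definition}

We apply these terms also to \emph{scores}, meaning maps from tournaments to
vectors that need not sum to one.

\paragraph{Groups and influence.}
A \emph{group} is any subset of $V$. Let $C$ be a uniformly random group. Put
$\sigma_a=1$ if $a\in C$ and $\sigma_a=-1$ otherwise, and let
$S:=\sum_{a\in V}\sigma_a$. For a family $\B$ of groups and a real $\gamma$,
define
\begin{equation}
P(\B):=\Pr(C\in\B),\qquad
I(\B):=2\,\E[\one_\B(C)\,S],\qquad
I_\gamma(\B):=I(\B)+2\gamma P(\B).
\label{eq:functionals}
\end{equation}
All three are additive over disjoint families. Write
$\up K:=\{C:K\subseteq C\}$. If $|K|=s$, then
\begin{equation}
I_\gamma(\up K)=(s+\gamma)2^{1-s},
\qquad\text{and in particular}\qquad I(\up K)\le1.
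\label{eq:cube}
\end{equation}
A family is \emph{increasing} if it is closed under taking supersets. In that
case
\[
2\,\E[\one_\B(C)\sigma_a]=\Pr(C\in\B\mid a\in C)-\Pr(C\in\B\mid a\notin C)\ge0
\]
is the \emph{influence} of $a$, and $I(\B)$ is the total influence. The only
outside result our proofs use is the Poincar\'e inequality on the discrete cube
\citep[Section~2.3]{odonnell2014}, which for increasing $\B$ reads
\begin{equation}
I(\B)\ge4P(\B)\bigl(1-P(\B)\bigr).
\label{eq:poincare}
\end{equation}

\paragraph{Certified groups.}
Let $K_b$ consist of team $b$ and all teams that beat it. A group $C$ contains
$K_b$ exactly when $b$ is a member of $C$ that beats every outsider. The
certified groups thus form the increasing family
\[
\A(T):=\bigcup_{b\in V}\up{K_b}.
\]
We abbreviate $I(T):=I(\A(T))$.

\begin{example}[A Condorcet winner and a cycle]
If $w$ is a Condorcet winner, the certified groups are those containing $w$, and
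$I(T)=1$. If three teams beat one another cyclically, the certified groups are
those with at least two members. Each team then has influence $1/2$, and
$I(T)=3/2$.
\end{example}

\section{Constant Condorcet guarantees}
\label{sec:results}

We state the guarantee for GS first and then describe the limits that apply to
all rules. Section~\ref{sec:rule} defines GS, and Section~\ref{sec:analysis}
proves the guarantee.

\begin{theorem}[A constant guarantee without pairwise manipulation]
\label{thm:main}
For every $n\ge3$, Algorithm~\ref{alg:main} defines a neutral, monotone, 2-SNM
rule $r$ on $n$ teams. Whenever $w$ is a Condorcet winner of $T$,
\[
r_w(T)\ge\max\left\{\frac12,\ \frac59\Bigl(1-\frac1n\Bigr)\right\}.
\]
\end{theorem}

\subsection{Why the uniform constant cannot be improved}

The two propositions in this subsection are elementary. We include them to
calibrate Theorem~\ref{thm:main} and claim no priority for them. The bound $2/3$
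is the familiar three-cycle argument \citep{ak2010,ssw2017}.

\begin{proposition}[Upper bounds]
\label{prop:upper}
We have $\alpha_4\le1/2$, and $\alpha_n\le2/3$ for every $n\ge3$.
\end{proposition}

\begin{proof}
Let $r$ be 2-SNM and $\alpha$-Condorcet consistent. Averaging over relabelings
preserves both properties, so assume that $r$ is neutral. Let $x_i$ be the
probability of team $i$ when $i$ beats $j$ for all $i<j$. Reversing the match
between $1$ and $3$ makes teams $1,2,3$ a cycle. They then have equal
probabilities, each at most $1/3$. Hence $\alpha\le x_1+x_3\le2/3$.

When $n=4$, reverse instead the match between $2$ and $4$. Team $1$ remains
undefeated, and teams $2,3,4$ form a cycle, so $x_2+x_4\le2(1-\alpha)/3$. Adding
the two bounds gives $1\le2/3+2(1-\alpha)/3$, that is, $\alpha\le1/2$.
\end{proof}

The next statement shows that effects on third parties are necessary. It also
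shows that Theorem~\ref{thm:main} has no analogue for coalitions of three.

\begin{proposition}[Transfers within a match are not enough]
\label{prop:local}
Let $r$ be a 2-SNM, $\alpha$-Condorcet consistent rule on $n\ge3$ teams. If each
$r_c$ depends only on the matches of $c$, then $\alpha\le2/n$. This hypothesis
holds for every 3-SNM rule.
\end{proposition}

\begin{proof}
Under a 3-SNM rule, the match between $a$ and $b$ changes neither $r_a+r_b$ nor
$r_a+r_b+r_c$, so it does not change $r_c$. This proves the last sentence.

By 2-SNM, the gain to $a$ from beating $b$ equals the gain to $b$ from beating
$a$. The first depends only on the other matches of $a$, and the second only on
the other matches of $b$. These sets of matches are disjoint, so the gain is a
constant $\theta_{ab}=\theta_{ba}$. Thus
$r_a=\ell_a+\sum_{b:\,a\text{ beats }b}\theta_{ab}$, where $\ell_a\ge0$ is the
probability of $a$ when it loses every match. Summing over teams gives
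$\sum_a\ell_a+\sum_{\{a,b\}}\theta_{ab}=1$. Therefore
\[
n\alpha\le\sum_a\Bigl(\ell_a+\sum_{b\ne a}\theta_{ab}\Bigr)
=2-\sum_a\ell_a\le2.\qedhere
\]
\end{proof}

\subsection{Beyond the uniform constant: large tournaments}

\begin{proposition}[The limiting guarantee]
\label{prop:limit}
The limit of $\alpha_n$ exists and lies in $[5/9,2/3]$.
\end{proposition}

\begin{proof}
Let $\beta_n\ge\alpha_n$ be the best Condorcet guarantee of a nonnegative 2-SNM
score on $n$ teams whose sum is always at most one. Appending a team that loses
every match, and discarding its score, shows $\beta_{n+1}\le\beta_n$. So
$\beta_n$ converges. Given such a score on $n-1$ teams, choose one of $n$ teams
uniformly, apply the score to the tournament among the others, and give the
chosen team the remainder. This rule is 2-SNM for each choice, so
$\alpha_n\ge(1-1/n)\beta_{n-1}$. Hence $\alpha_n$ has the same limit as
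$\beta_n$. Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} bound it.
\end{proof}

\section{The Groupwise Score rule}
\label{sec:rule}

GS combines two scores, each of which is 2-SNM. Their totals vary with the
tournament, and dividing by the total would destroy that property. We therefore
use fixed weights and assign the unused probability to one team whose matches
are ignored.

\paragraph{The group score.}
In a tournament $T$ on a set $V$ of $N$ teams, define the \emph{margin} of a
group against its complement by
\begin{equation}
g_T(C):=\one_{\A(T)}(C)-\one_{\A(T)}(V\setminus C).
\label{eq:margin}
\end{equation}
It equals $1$ if some member beats every outsider, $-1$ if some outsider beats
every member, and $0$ otherwise. It depends only on matches between $C$ and
$V\setminus C$, and it is antisymmetric: $g_T(V\setminus C)=-g_T(C)$. A team's
\emph{group score} is the average margin of the groups containing it:
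\begin{equation}
\varphi_a(T):=2^{1-N}\sum_{C\ni a}g_T(C).
\label{eq:group-score}
\end{equation}
By \eqref{eq:margin}, this is the influence of $a$ on $\A(T)$. Consequently
$\varphi_a(T)\ge0$ and $\sum_a\varphi_a(T)=I(T)$. A Condorcet winner has group
score one.

\paragraph{The token score.}
Each team issues one token. An undefeated team keeps its token, a team with
exactly one loss hands its token to the team that beat it, and all other tokens
are void. Let $t_a(T)$ be the number of tokens held by $a$. The total
$\tau(T):=\sum_at_a(T)$ is the number of teams with at most one loss. The
matches among these teams give $\binom{\tau(T)}2\le\tau(T)$, so $\tau(T)\le3$.

\paragraph{Combining the scores.}
The two totals are not large together. Tokens are all void unless some team has
at most one loss, and such a team forces $I(T)$ well below $9/4$. We set
\begin{equation}
p_a(T):=\frac49\,\varphi_a(T)+\frac19\,t_a(T).
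\label{eq:combined}
\end{equation}
Lemma~\ref{lem:budget} shows that $\sum_ap_a(T)\le1$ in every tournament.

\begin{algorithm}[htbp]
\caption{The Groupwise Score rule (GS)}
\label{alg:main}
\begin{algorithmic}[1]
\Require A tournament $T$ on $n\ge3$ teams
\State Draw a team $z$ uniformly at random.
\For{each team $a\ne z$}
  \State Set $\pi^z_a:=p_a(T-z)$, using \eqref{eq:combined}.
\EndFor
\State Set $\pi^z_z:=1-\sum_{a\ne z}\pi^z_a$.
\State \Return a champion drawn from $\pi^z$.
\end{algorithmic}
\end{algorithm}

The resulting probabilities are
\begin{equation}
r_a(T)=\frac1n\left[\sum_{z\ne a}p_a(T-z)
+1-\frac49\,I(T-a)-\frac19\,\tau(T-a)\right].
\label{eq:rule}
\end{equation}
For example, the transitive tournament on four teams receives
$(\frac7{12},\frac14,\frac1{12},\frac1{12})$. Reversing the match between $1$
and $3$ gives $(\frac13,\frac13,\frac13,0)$. Reversing instead the match between
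$2$ and $4$ gives $(\frac12,\frac16,\frac16,\frac16)$. Each reversal changes all
four probabilities and preserves the sum for its own pair.

\paragraph{Computation.}
Direct evaluation of the group scores in $T-z$ enumerates $2^{n-1}$ groups, and
we do not claim a polynomial-time implementation of GS. A simpler variant
replaces \eqref{eq:combined} by $p_a=t_a/3$ and runs in time $O(n^2)$. It is also
neutral, monotone, and 2-SNM. Section~\ref{sec:conversion} shows that it gives a
Condorcet winner probability at least $\frac13+\frac2{3n}$.

\section{Why the guarantee holds}
\label{sec:analysis}

Antisymmetry gives the incentive properties. A bound on total influence then
shows that the scores fit inside a lottery. The last step counts what a
Condorcet winner receives.

\subsection{Exact cancellation on overlapping groups}

\begin{lemma}[Cancellation]
\label{lem:cancel}
The scores $\varphi$ and $t$, and hence $p$, are 2-SNM and monotone.
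\end{lemma}

\begin{proof}
Fix distinct teams $a,b$. Pair each group containing $a$ but not $b$ with its
complement. Then
\[
2^{N-1}(\varphi_a+\varphi_b)
=2\sum_{C\supseteq\{a,b\}}g_T(C)
+\sum_{C:\,a\in C,\ b\notin C}
\underbrace{\bigl(g_T(C)+g_T(V\setminus C)\bigr)}_{=\,0}.
\]
The match between $a$ and $b$ is internal to every group in the first sum, so it
does not affect their margins. Thus $\varphi$ is 2-SNM. Now change this match
from a loss for $a$ into a win, and let $C\ni a$. If $b\in C$, the margin is
unchanged. If $b\notin C$, then $C$ cannot stop being certified and its
complement cannot become certified. So no term of \eqref{eq:group-score}
decreases.

For $t$, the match affects only the tokens issued by $a$ and $b$. If $a$ beats
every third team, its token goes to the winner of the match. If $a$ loses to a
third team, neither $a$ nor $b$ holds its token under either result. The same
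statements hold for the token of $b$. So $t_a+t_b$ does not depend on the match,
and winning it never costs a token.
\end{proof}

\subsection{Bounding the total score}

The induction needs a class of families that is closed under deleting teams. A
\emph{tournament system} on a finite set $V$ consists of an index set
$W\subseteq V$ and sets $K_b\subseteq V$ for $b\in W$, with two properties.
First, $b\in K_b$. Second, for distinct $b,c\in W$, exactly one of $b\in K_c$ and
$c\in K_b$ holds. The system \emph{generates} the family
$\A=\bigcup_{b\in W}\up{K_b}$. Its sets are nonempty and pairwise intersecting,
so $\A$ never contains both a group and its complement. Hence
\begin{equation}
P(\A)\le\tfrac12.
\label{eq:half}
\end{equation}

We use two estimates. The first measures the effect of adding one set.

\begin{lemma}[Adding one set]
\label{lem:increment}
Let $\B$ be increasing, let $|K|=s$, and put
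$q:=\Pr(C\in\B\mid K\subseteq C)$. Then $q\ge P(\B)$, and for every real
$\gamma$,
\[
I_\gamma(\B\cup\up K)\le I_\gamma(\B)+2^{1-s}(1-q)(s+\gamma-2q).
\]
\end{lemma}

\begin{proof}
Since $\B$ is increasing, $q=\Pr(C\cup K\in\B)\ge P(\B)$. Condition on
$K\subseteq C$. Then $S=s+S'$, where $S'$ is the sum of the signs outside $K$
and has mean zero. The family $\B$ restricts to an increasing family $\B'$ on
$V\setminus K$ with $P(\B')=q$. Therefore
\[
I_\gamma(\up K\setminus\B)
=2^{-s}\bigl[2(s+\gamma)(1-q)-I(\B')\bigr].
\]
Apply \eqref{eq:poincare} to $\B'$ and use additivity.
\end{proof}

The second estimate is an inclusion--exclusion calculation, proved in
Appendix~\ref{app:unions}.

\begin{lemma}[A union of few large sets]
\label{lem:unions}
Let $d\ge2$. Let $\B=\up{L_1}\cup\dots\cup\up{L_j}$, where $0\le j\le d$ and the
sets $L_i$ pairwise intersect and have at least $d+1$ elements each. Then
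$I_{-1}(\B)\le\frac54-d2^{-d}$.
\end{lemma}

\begin{lemma}[Total influence]
\label{lem:influence}
Every family $\A$ generated by a tournament system satisfies $I(\A)\le9/4$.
\end{lemma}

\begin{proof}
We induct on $|W|$. If $W$ is empty, then $I(\A)=0$. Otherwise choose $b\in W$
with $K_b$ smallest, and write $|K_b|=d+1$. By definition,
\begin{equation}
b\in K_e\qquad\text{for every }e\in W\setminus K_b.
\label{eq:contains-b}
\end{equation}

\emph{Case $d=0$.} By \eqref{eq:contains-b}, $\A=\up{\{b\}}$, so $I(\A)=1$.

\emph{Case $d=1$.} Write $K_b=\{b,c\}$, and split the expectation defining
$I(\A)$ according to $C\cap\{b,c\}$.
\begin{itemize}
\item If $b,c\in C$, then $C\in\A$ and $S$ has conditional mean two. This case
contributes $1$.
\item If $b,c\notin C$, then $C\notin\A$, because every set of the system meets
$K_b$.
\item If $c\in C$ and $b\notin C$, then by \eqref{eq:contains-b} the only set of
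the system that $C$ can contain is $K_c$, when $c\in W$. Since
$\sigma_b+\sigma_c=0$, this case contributes at most $1/4$ by \eqref{eq:cube}.
\item If $b\in C$ and $c\notin C$, the contribution is $I(\A'')/4$. Here $\A''$
is the family on $V\setminus\{b,c\}$ generated by the sets $K_e\setminus\{b\}$
with $e\in W\setminus\{b,c\}$ and $c\notin K_e$.
\end{itemize}
The sets generating $\A''$ form a smaller tournament system, so
\begin{equation}
I(\A)\le\frac54+\frac14\,I(\A'')\le\frac{29}{16}.
\label{eq:one-loss}
\end{equation}

\emph{Case $d\ge2$.} Let $\A_1$ and $\A_0$ be the families on $V\setminus\{b\}$
obtained by conditioning on $b\in C$ and on $b\notin C$, respectively.
Separating $\sigma_b$ from $S$ gives
\begin{equation}
I(\A)=\tfrac12I_1(\A_1)+\tfrac12I_{-1}(\A_0).
\label{eq:split}
\end{equation}
By \eqref{eq:contains-b}, $\A_0$ is generated by the sets $K_c$ with
$c\in(W\cap K_b)\setminus\{b\}$. There are at most $d$ of them, they pairwise
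intersect, and each has at least $d+1$ elements by the choice of $b$.
Lemma~\ref{lem:unions} gives
\begin{equation}
I_{-1}(\A_0)\le\tfrac54-d2^{-d}.
\label{eq:zero-side}
\end{equation}

Next, $\A_1=\A'\cup\up{K_b\setminus\{b\}}$, where $\A'$ is generated by the
smaller tournament system $(K_c\setminus\{b\})_{c\in W\setminus\{b\}}$. Put
$x:=P(\A')$. By induction $I_1(\A')\le9/4+2x$, and by \eqref{eq:half}
$x\le1/2$. Apply Lemma~\ref{lem:increment} with $s=d$ and $\gamma=1$. The product
$(1-q)(d+1-2q)$ decreases on $[0,1]$ and $q\ge x$, so
\[
I_1(\A_1)\le\tfrac94+h(x),
\qquad h(x):=2x+2^{1-d}(1-x)(d+1-2x).
\]
The function $h$ is convex, with $h(0)=(2d+2)2^{-d}$ and $h(1/2)=1+d2^{-d}$.
Since $d+2\le2^d$, we have $h(0)\le h(1/2)$. Hence
\begin{equation}
I_1(\A_1)\le\tfrac{13}4+d2^{-d}.
\label{eq:one-side}
\end{equation}
Substituting \eqref{eq:zero-side} and \eqref{eq:one-side} into \eqref{eq:split}
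gives $I(\A)\le9/4$.
\end{proof}

\subsection{From scores to winning probabilities}
\label{sec:conversion}

\begin{lemma}[Score totals]
\label{lem:budget}
Every tournament $T$ on $N$ teams satisfies
\begin{enumerate}[label=(\roman*)]
\item $4I(T)+\tau(T)\le9$, and
\item $I(T)\le1+(N+1)/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), recall that $\tau(T)\le3$. If $T$ has a Condorcet winner, then $I(T)=1$
and the claim holds. Suppose it has none. If $\tau(T)=0$, use
Lemma~\ref{lem:influence}. If $\tau(T)=1$, then \eqref{eq:one-loss} gives
$4I(T)+1\le33/4$. If $\tau(T)\ge2$, choose two teams $b,c$ with one loss each,
labeled so that $c$ beats $b$. Then $K_b=\{b,c\}$. The family $\A''$ in
\eqref{eq:one-loss} has one generating set for each team that beats $c$, hence
exactly one. So $I(\A'')\le1$ and $I(T)\le3/2$, which gives
$4I(T)+\tau(T)\le9$.

For $N\ge9$, part (ii) follows from Lemma~\ref{lem:influence}.
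Appendix~\ref{app:small} proves it for $N\le8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The scores $p_a$ are nonnegative, and they sum to at most one by
Lemma~\ref{lem:budget}(i). So each $\pi^z$ is a lottery. The construction makes
no use of labels, so $r$ is neutral.

Fix $z$ and consider the match between $a$ and $b$. If $z\in\{a,b\}$, then
$\pi^z$ does not depend on this match. Otherwise Lemma~\ref{lem:cancel}, applied
to $T-z$, shows that $\pi^z_a+\pi^z_b$ does not depend on it and that winning it
cannot decrease $\pi^z_a$. Averaging over $z$ shows that $r$ is 2-SNM and
monotone.

Now let $w$ be a Condorcet winner and put $T':=T-w$. For $z\ne w$, team $w$ has
group score one in $T-z$ and keeps its own token. It holds a second token exactly
when $T'-z$ has a Condorcet winner. Let $u$ be the number of such teams $z$. We
claim that $u\ge\tau(T')$. For each team $b$ with at most one loss in $T'$, let
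$z(b)$ be the team of $T'$ that beat it, or any other team of $T'$ if there is
none. Such a team exists because $n\ge3$. Then $b$ is the Condorcet winner of
$T'-z(b)$. A tournament has at most one Condorcet winner, so $b\mapsto z(b)$ is
injective, and the claim follows.

Equation~\eqref{eq:rule} now gives
\[
n\,r_w(T)=\frac59(n-1)+\frac u9+1-\frac49I(T')-\frac19\tau(T')
\ge\frac{5n}9-\frac49\bigl(I(T')-1\bigr).
\]
Lemma~\ref{lem:influence} gives $I(T')-1\le5/4$, so
$r_w(T)\ge\frac59(1-\frac1n)$. Lemma~\ref{lem:budget}(ii) with $N=n-1$ gives
$I(T')-1\le n/8$, so $r_w(T)\ge\frac59-\frac1{18}=\frac12$.
\end{proof}

For the variant $p_a=t_a/3$, the scores sum to at most one because $\tau\le3$.
The same argument gives its incentive properties and the bound
$n\,r_w(T)=(n-1+u)/3+1-\tau(T')/3\ge(n+2)/3$.

\section{Related work}
\label{sec:related}

\paragraph{Exact nonmanipulability.}
\citet{apt2009} introduce pairwise nonmanipulability for deterministic rules.
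For every $n\ne3$, they construct a monotone, pairwise nonmanipulable rule under
which each team wins some tournament. That property promises nothing to an
undefeated team. \citet{ak2010} study randomized rules, with and without
transferable utility, and introduce the quantitative question considered here.
Their $2/n$ rule resists coalitions of every size.
Theorem~\ref{thm:main} and Proposition~\ref{prop:local} show that resisting pairs
and resisting triples permit guarantees that differ by a factor of order $n$.

\paragraph{Exact Condorcet consistency.}
\citet{ssw2017} show that a randomly seeded elimination bracket lets a pair gain
at most $1/3$, and that this is optimal among rules that always select a
Condorcet winner. \citet{swzz2020} limit the gain to $2/3$ for coalitions of any
size. \citet{mss2024} limit it to $1/2$ for triples. Their rule gives probability
to teams with few losses and to the teams that beat them, and our token score is
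similar in spirit. \citet{psx2024} and \citet{dlw2026} study further relaxations,
including partially transferable utility. Every rule in this line of work lets
some pair raise its joint probability, as Proposition~\ref{prop:upper} requires.

\paragraph{Banzhaf values and budget balance.}
The group score $\varphi$ is the Banzhaf value~\citep{banzhaf1965} of the simple
game whose winning coalitions are the certified groups. It is classical that the
sum of two Banzhaf values depends only on coalitions containing both players or
neither. This fact underlies the amalgamation and collusion properties studied by
\citet{lehrer1988} and \citet{haller1994}. What we add is a game in which a match
matters only to groups that separate its two teams, together with a constant
bound on the sum of its Banzhaf values. Giving a surplus to one randomly excluded
participant is a known device in mechanism design~\citep{faltings2005}.

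\paragraph{Influence of formulas.}
The indicator of $\A(T)$ is a monotone formula in disjunctive normal form. The
total influence of such a formula is at most a constant times the size of its
largest term~\citep{boppana1997}. Here terms can have size proportional to $n$,
and Lemma~\ref{lem:influence} relies instead on how the terms of a tournament
meet. Pairwise intersection alone would not suffice, since the majority function
has total influence of order $\sqrt n$.

\paragraph{Learning with overlapping groups.}
\citet{btr2026} use exact cancellation to conserve the total weight of their
group specialists in each comparison step, and derive welfare guarantees for all
groups simultaneously. Their comparisons come from sampled users, and they do not
consider strategic alternatives. In GS the groups are auxiliary, and cancellation
supplies an incentive guarantee for all pairs simultaneously.

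\appendix
\section{Unions of few large sets}
\label{app:unions}

\begin{proof}[Proof of Lemma~\ref{lem:unions}]
By \eqref{eq:cube}, a set $L$ of size $s$ has
$I_{-1}(\up L)=\chi(s):=(s-1)2^{1-s}$. This function is nonincreasing on the
integers $s\ge2$, and
\[
\begin{array}{c|ccccccc}
s&3&4&5&6&7&8&9\\\hline
128\,\chi(s)&64&48&32&20&12&7&4
\end{array}
\]
Put $H:=128\,I_{-1}(\B)$. Order the sizes $s_i:=|L_i|$ increasingly, and write
$u_{ik}:=|L_i\cup L_k|$. Since the sets intersect, $u_{ik}\le s_i+s_k-1$. Adding
the sets one at a time with Lemma~\ref{lem:increment} gives
\begin{equation}
I_{-1}(\B)\le\sum_i\chi(s_i).
\label{eq:subadditive}
\end{equation}

\emph{Case $d\ge4$.} The right side of \eqref{eq:subadditive} is at most
$d\,\chi(d+1)=d^22^{-d}$. This suffices because $d(d+1)2^{-d}\le5/4$ for
$d\ge4$.

\emph{Case $d=2$.} We need $H\le96$. This follows from \eqref{eq:subadditive}
unless there are two sets with sizes $(3,3)$ or $(3,4)$. Inclusion--exclusion
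gives $I_{-1}(\B)=\chi(s_1)+\chi(s_2)-\chi(u_{12})$. In the two remaining cases,
therefore, $H\le128-32=96$ and $H\le112-20=92$.

\emph{Case $d=3$.} We need $H\le112$. This follows from \eqref{eq:subadditive}
unless there are three sets and $s_1=s_2=4$. Let $u:=|L_1\cup L_2\cup L_3|$.
Inclusion--exclusion gives
\[
I_{-1}(\B)=2\chi(4)+\chi(s_3)-\chi(u_{12})-\chi(u_{13})
-\bigl[\chi(u_{23})-\chi(u)\bigr].
\]
The bracket is nonnegative, and $u_{12}\le7$.
\begin{itemize}
\item If $s_3\ge6$, then $H\le96+20-12=104$.
\item If $s_3=5$, then $u_{13}\le8$ and $H\le96+32-12-7=109$.
\item If $s_3=4$ and some two sets share at least two elements, label them
$L_1,L_2$. Then $u_{12}\le6$ and $u_{13}\le7$, so $H\le144-20-12=112$.
\item If $s_3=4$ and every two sets share exactly one element, then every
$u_{ik}$ equals $7$ and $u\ge9$. So $H\le144-36+4=112$.\qedhere
\end{itemize}
\end{proof}

\section{Tournaments with at most eight teams}
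\label{app:small}

We prove Lemma~\ref{lem:budget}(ii), that is, $I(T)\le(N+9)/8$, for $N\le8$.

By \eqref{eq:functionals}, any family on $N$ elements satisfies
$I\le2\,\E[\max\{S,0\}]=\E|S|$. This equals $1$ for $N\in\{1,2\}$, $3/2$ for
$N\in\{3,4\}$, and $15/8$ for $N=6$, which settles those values of $N$. For
$N=5,7,8$, the required bounds are $7/4$, $2$, and $17/8$.

\paragraph{Some team has at most one loss.}
If there is a Condorcet winner, then $I(T)=1$. Otherwise \eqref{eq:one-loss}
gives $I(T)\le29/16<2$, which settles $N=7$ and $N=8$. For $N=5$, the family
$\A''$ lives on three elements, so $I(\A'')\le3/2$ and $I(T)\le13/8<7/4$.

\paragraph{Every team has at least two losses.}
Let $o_b\le N-3$ be the number of wins of team $b$, so that
$\sum_bo_b=\binom N2$. Let $a_j\le\binom Nj$ count the certified groups of size
$j$. The complement of a certified group consists of teams that all lose to one
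team. Hence
\[
I(T)=2^{1-N}\sum_j(2j-N)\,a_j,
\qquad
a_j\le\sum_b\binom{o_b}{N-j}.
\]

For $N=5$, we have $o_b\le2$, so $a_3\le5$ and
\[
I(T)\le\frac{5+3\cdot5+5}{16}=\frac{25}{16}<\frac74.
\]

For $N=7$, we have $\binom{o_b}3\le o_b$ because $o_b\le4$. So $a_4\le21$ and
\[
I(T)\le\frac{7+5\cdot7+3\cdot21+21}{64}=\frac{126}{64}<2.
\]

For $N=8$, each team $b$ with five wins gives a certified group $K_b$ of size
three, and distinct teams give distinct groups. Since
$\binom o3-\one[o=5]\le9o/5$ for $0\le o\le5$, we get
$a_5-a_3\le\frac95\cdot28<51$. Therefore
\[
I(T)\le\frac{8+6\cdot8+4\cdot28+2(a_5-a_3)}{128}
<\frac{270}{128}<\frac{17}8.
\]
This completes the proof of Lemma~\ref{lem:budget}.\qed

\end{document}
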